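# RANDOM LSC FUNCTIONS WITH A STATE: ERGODIC THEOREMS AND THE LOSS OF NONANTICIPATIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time averages of a random lsc (lower semicontinuous) cost along a state process driven by the decision and by noise. Under continuity and boundedness assumptions, a Doeblin condition and an excitation condition, the averages epi-converge at almost every decision to the least cost over all stationary regimes, including those that anticipate the noise. They do so everywhere if that limit is continuous, and sampled minimizers can then converge to the worst decision. For products of iid $D\times D$ matrices that are affine in $n<D$ parameters, with a positive, continuous, exponentially decaying joint density, the epi-limit of the growth rate of a vector is the $(n+1)$st Lyapunov exponent.

*Key words.* Epi-convergence, ergodic theorem, sample-path optimization, nonanticipativity, Lyapunov exponents.

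## 1. Introduction

The ergodic theorem of Korf and Wets (2001) justifies optimizing over one long record of stationary data, provided the cost of each period is a given function of the data and the decision. In the applications that motivate it, such as reservoir management and time series, there is often also a *state* that carries the effect of the decision from one period to the next. One then runs the system on the record for each decision and minimizes the average cost. If the state is a uniformly ergodic Markov chain for every decision, one might expect these problems to converge to the steady-state problem. We show that they need not, and we identify their limit.

Let $\theta$ be an ergodic measure preserving transformation of a standard Borel probability space, whose points $\eta$ form the *environment*. Let $\varepsilon_0,\varepsilon_1,\dots$ be iid *innovations* in a standard Borel space, independent of $\eta$. Write $\xi=(\eta,\varepsilon_0,\varepsilon_1,\dots)\in\Xi$, with completed law $P$. The shift $\varphi\xi=(\theta\eta,\varepsilon_1,\varepsilon_2,\dots)$ is ergodic.

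Decisions lie in a compact set $X\subset\mathbb R^n$ that is the closure of its interior. States lie in a closed subset $Z$ of a Euclidean space. The dynamics $F$ and the cost $f$ are Borel functions on $\Xi\times X\times Z$ that depend on $\xi$ only through $(\eta,\varepsilon_0)$. Put
$$z_{t+1}=F(\varphi^t\xi,x,z_t),\qquad S_\nu(\xi,x,z_0)=\sum_{t=0}^{\nu-1}f(\varphi^t\xi,x,z_t).$$
For a fixed initial state $z_0$, the sampled objective is $g^\nu(x)=\nu^{-1}S_\nu(\xi,x,z_0)$. We make three assumptions.

**(A1) Regularity.** For every $\xi$, the map $F(\xi,\cdot,\cdot):X\times Z\to Z$ is continuous and bounded, and $f(\xi,\cdot,\cdot)$ is real-valued and lsc. Moreover, $f$ majorizes a summable function of $\xi$.

**(A2) Doeblin condition.** There are a locally finite measure $\mu$ with support $Z$, a continuous function $\gamma>0$ on $Z$, and $k\ge1$ such that, for every fixed $\eta,x,z_0$, the law of $z_k$ is at least $\gamma\mu$.

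**(A3) Excitation.** There is a Lebesgue summable function $K$ on $X\times X$ such that, for almost all $(x,x')$ and every fixed $\eta,z,z'$, the law of $(F(\xi,x,z),F(\xi,x',z'))$ is at most $K(x,x')\,\mu\otimes\mu$.

To interpret (A3), take $F=H(\eta,x,z)+Ax+b$ on the $d$-dimensional torus. Let $b$ be uniform on the torus and the rows of $A$ uniform on the unit ball, all independent. Then $K=C|x-x'|^{-d}$ works, and it is summable when $n>d$. In this model, it suffices to have more decision variables than state variables.

A *stationary regime* for $x$ is a probability measure $m$ on $\Xi\times Z$ that has first marginal $P$ and is invariant under $\Theta_x(\xi,z)=(\varphi\xi,F(\xi,x,z))$. Define the *anticipative cost*
$$\beta(x)=\inf\Big\{\int f(\xi,x,z)\,dm\ \Big|\ m\text{ is a stationary regime for }x\Big\}.$$
Under $m$, the present state may depend on future innovations.

When there is no environment, (A2) gives a unique stationary law $\pi_x$ for the state. For each fixed $x$ one then has, a.s.,
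$$g^\nu(x)\to J(x):=\int f(\xi,x,z)\,d(P\otimes\pi_x).$$
Thus $\beta\le J$. One passes from $J$ to $\beta$ by dropping the nonanticipativity constraint, in the terminology of Rockafellar and Wets (1976).

**THEOREM 1.1.** *Assume (A1)–(A3). Almost surely, $g^\nu$ epi-converges to $\beta$ at every point of a deterministic subset of $X$ that has full Lebesgue measure and contains all continuity points of $\beta$. If $\beta$ is continuous, then $g^\nu\xrightarrow{e}\beta$ on $X$ a.s.*

**DEFINITION 1.2.** The lower and upper epi-limits of $g^\nu$ at $x$ are $\sup_V\liminf_\nu\inf_Vg^\nu$ and $\sup_V\limsup_\nu\inf_Vg^\nu$, where $V$ runs over the neighborhoods of $x$. The sequence *epi-converges at $x$* to $g$ if both equal $g(x)$. We write $g^\nu\xrightarrow{e}g$ if this holds at every $x$.

With fewer decision variables, only part of the future may be exploitable. We determine exactly how much for linear systems. Let $1\le n<D$ and
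$$M_t(x)=B_t+\sum_{i=1}^nx_iA^i_t,\qquad v_t(x)=M_t(x)v_{t-1}(x),\qquad v_0\in\mathbb R^D\setminus\{0\}.$$

**(B)** The tuples $\varepsilon_t=(B_t,A_t^1,\dots,A_t^n)$ of real $D\times D$ matrices are iid, with a positive continuous density bounded by $Ce^{-c|\varepsilon|}$ for some $C,c>0$.

Let $\lambda_1(x)>\dots>\lambda_D(x)$ be the Lyapunov exponents. For each fixed $x$, the growth rate of $v_\nu(x)$ is a.s. $\lambda_1(x)$.

**THEOREM 1.3.** *Under (B), with $1\le n<D$,*
$$\frac1\nu\log|v_\nu(\cdot)|\xrightarrow{e}\lambda_{n+1}\quad\text{on }\mathbb R^n,\quad\text{a.s.}$$

Without a state, the epi-limit is the expectation; see Artstein and Wets (1995), Korf and Wets (2001), and Choirat et al. (2003). For steady-state simulation, Robinson (1996) derives the convergence of solutions from epi-convergence. Uniform laws for recursively generated data are known under contraction or monotonicity assumptions (Duffie and Singleton 1993, Straumann and Mikosch 2006, Santos 2010). These results give sufficient conditions for the limit to be $J$. Theorem 1.1 needs neither contraction nor monotonicity, and it yields a necessary and sufficient condition at almost every decision (Corollary 7.2).

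The closest precursors come from spectral theory. Localized eigenfunctions of the one-dimensional Anderson model are solutions that decay at exceptional values of a parameter. Gorodetski and Kleptsyn (2021) describe the exceptional parameters for monotone one-parameter families of iid products in $SL(2,\mathbb R)$. Goldsheid and Sodin (2022) bound decay rates for the larger matrices that arise on a strip. Those models do not satisfy (B), but they show the phenomenon for $n=1$. To our knowledge, neither the nonlinear limit $\beta$ nor the formula $\lambda_{n+1}$ has been obtained before.

After the examples of §2, the lower bound in Theorem 1.1 is reduced in §3 to the Korf–Wets theorem. The upper bound, in §4, uses an energy estimate of the kind in Kaufman's (1968) proof of Marstrand's projection theorem. Sections 5 and 6 prepare Theorem 1.3. The idea of eliminating a parameter by semialgebraic complexity bounds is familiar from Bourgain and Goldstein (2000). The proofs are completed in §7.

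## 2. Examples

**EXAMPLE 1: A STABLE SYSTEM FOR WHICH SAMPLING SELECTS THE WORST DECISION.** Let $X=[0,1]^2$, let $Z=\mathbb R/\mathbb Z$ be the circle, and set
$$z_{t+1}=H(z_t)+\langle a_t,x\rangle+b_t,\qquad H(z)=z+\frac{\sin2\pi z}{4\pi},\qquad f(x,z)=x_1\Big(\frac18-\cos2\pi z\Big).$$
Here $a_t$ is uniform on the unit disc and $b_t$ is uniform on $Z$, independently. Assumptions (A1)–(A3) hold with $n=2$ and $d=1$.

For each $x$, the disturbances $e_t=\langle a_t,x\rangle+b_t$ are iid uniform, and so are the states $z_1,z_2,\dots$. Hence $J(x)=x_1/8$. The dynamics are not chaotic, since the Lyapunov exponent $\int\log H'$ is negative.

By Proposition 3.1, $\beta$ is the limit of the expected average cost when the initial state is chosen with hindsight. The law of $(e_t)$ does not depend on $x$, so $\beta(x)=-cx_1$ for a constant $c$. To estimate $c$, fix a terminal state and solve backwards: $z_t=H^{-1}(z_{t+1}-e_t)$. Each such $z_t$ has density $H'=1+\frac12\cos2\pi z$, so $E\cos2\pi z_t=1/4$. Therefore $c\ge1/8$.

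By Theorem 1.1, the first coordinate of the sampled minimizers converges a.s. to $1$. This value *maximizes* the true cost.

**EXAMPLE 2: DECISION RULES AND RECURRENT MODELS.** On $Z=\mathbb R^d$, let
$$z_{t+1}=H(\theta^t\eta,x,z_t)+Uu_t+b_t.$$
Suppose $H$ is bounded and is continuous in $(x,z)$, and that $u_t\in\mathbb R^r$ and $b_t\in\mathbb R^d$ are independent standard normal vectors. The entries of the $d\times r$ matrix $U$ are among the coordinates of $x$. One may read $Uu_t$ as a linear decision rule. The choice $H=W\tanh z$ gives a noisy recurrent network.

Condition (A2) holds with $k=1$ and Lebesgue measure. The bound in (A3) holds with $K=C\det(\Delta\Delta^\top)^{-1/2}$, where $\Delta=U-U'$. Now $\det(\Delta\Delta^\top)^{1/2}$ is the product of the distances from each row to the span of the preceding rows. If $r>d$, these spans have codimension at least two, so integration row by row shows that $K$ is summable. Theorem 1.1 thus applies to every cost satisfying (A1) as soon as there are more signals than states.

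**EXAMPLE 3: SPURIOUS STABILIZATION.** In (B), let all entries be independent standard normal variables. By Newman (1986), with $\psi$ the digamma function,
$$\lambda_j(x)=\tfrac12\log\big(2(1+|x|^2)\big)+\tfrac12\psi\big((D-j+1)/2\big).$$
For $D=2$ and $n=1$, one has $\min\lambda_1\approx0.058$, so every gain $x$ gives an unstable system. Yet the best sampled growth rate over $x\in[-1,1]$ converges a.s. to $\lambda_2(0)=\lambda_1(0)-\log2<0$.

## 3. Scalarization over the state

In this section only (A1) is needed. Adding a summable function of $\xi$ to $f$ shifts $\beta$ and all limits by its mean, so we take $f\ge0$. Let $\rho(\xi)=\sup_{x,z}|F(\xi,x,z)|$ and
$$h_L(\xi,x)=\min\{S_L(\varphi\xi,x,z)\mid z\in Z,\ |z|\le\rho(\xi)\}.$$
The minimum is taken over a nonempty compact set, so $h_L$ is lsc in $x$. Its sublevel sets are projections of Borel sets with compact sections, so it is Borel. Thus $h_L$ is a random lsc function.

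**PROPOSITION 3.1.** *One has*
$$\beta(x)=\lim_L L^{-1}Eh_L(\cdot,x)=\sup_L L^{-1}Eh_L(\cdot,x).$$
*The function $\beta$ is lsc, and the infimum defining it is attained.*

Formulas of this kind are standard for a single random dynamical system; cf. Arnold (1998) and Cao (2006).

**PROOF.** Since $|z_{t+1}|\le\rho(\varphi^t\xi)$, we have
$$h_{L+L'}(\xi,x)\ge h_L(\xi,x)+h_{L'}(\varphi^L\xi,x).$$
So the limit exists and equals the supremum. Call it $b(x)$. It is lsc by Fatou's lemma. For any regime $m$, invariance gives $Eh_L\le L\int f\,dm$. Hence $b\le\beta$.

For the converse, select a measurable minimizer $z_1(\xi)$ in the definition of $h_L$, and let $z_1,\dots,z_L$ be its trajectory. Let $m_L$ be the average of the laws of $(\varphi^t\xi,z_t)$, $1\le t\le L$. These measures have first marginal $P$ and satisfy $m_L(|z|>R)\le P(\rho>R)$.

By the compactness theorem for tight Young measures (Balder 1984), there are a subsequence and a probability $m$ with first marginal $P$ such that
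$$\liminf_L\int u\,dm_L\ge\int u\,dm$$
for every random lsc function $u\ge0$. In particular, $\int f\,dm\le b(x)$. Also, the integrals converge when $u$ is bounded and continuous in $z$. For such $u$, the function $u\circ\Theta_x$ is of the same type, and
$$\Big|\int(u\circ\Theta_x-u)\,dm_L\Big|\le\frac{2\sup|u|}{L}.$$
So $m$ is a regime. □

Define the set of *optimal states*
$$O(\xi,x)=\{z\in Z\mid \nu^{-1}S_\nu(\xi,x,z)\to\beta(x)\}.$$

**PROPOSITION 3.2.** (a) *Almost surely, for all sequences $x^\nu\to x$ in $X$ and $z^\nu\in Z$,*
$$\liminf_\nu\nu^{-1}S_\nu(\xi,x^\nu,z^\nu)\ge\beta(x).$$
(b) *If $\beta(x)<\infty$, then $O(\xi,x)\neq\emptyset$ for almost every $\xi$.*

**PROOF.** Along any trajectory, the costs at times $t+1,\dots,t+L$ add up to at least $h_L(\varphi^t\xi,x)$. Consequently, for every $z$,
$$S_\nu(\xi,x,z)\ge\frac1L\sum_{t=1}^{\nu-L-1}h_L(\varphi^t\xi,x).$$
Ergodic averages of a nonnegative random lsc function epi-converge a.s. to its expectation (Korf and Wets 2001, Theorem 8.2). Apply this to each $h_L$ and take the supremum over $L$ to obtain (a).

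For (b), let $m$ be an optimal regime. By Birkhoff's theorem, $\nu^{-1}S_\nu$ converges $m$-a.s. to a function with integral $\beta(x)$. By (a), that function is at least $\beta(x)$. So it equals $\beta(x)$, $m$-a.s. □

## 4. Hitting the optimal states

The optimal states depend on the entire future, and we have no control over their dependence on $x$. Nevertheless, some decision steers the system exactly into one of them. Events defined by the existence of such a decision are analytic, hence measurable in the completed spaces.

**LEMMA 4.1.** *Let $\mathcal S_T$ be an increasing sequence of $\sigma$-fields, and let $G$ belong to the completed $\sigma$-field they generate. Suppose that $p>0$ and that events $\Omega_T$ satisfy*
$$P(\Omega_T)\ge1-\delta,\qquad P(G\mid\mathcal S_T)\ge p\,P(\Omega_T\mid\mathcal S_T)\quad\text{for all }T.$$
*Then $P(G)\ge1-\delta$.*

**PROOF.** We have $1-\delta\le E\min\{1,p^{-1}P(G\mid\mathcal S_T)\}$. By Lévy's zero-one law, the right side tends to $P(G)$. □

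We write $|W|$ for the Lebesgue measure of a set $W$.

**THEOREM 4.2.** *Assume (A1)–(A3), and let $W\subset\{\beta<\infty\}$ be a Borel set with $|W|>0$. Almost surely, there is an $x\in W$ such that $g^\nu(x)\to\beta(x)$.*

**PROOF.** Let $G$ be the event in question. Let $\Xi_R$ be the set of $\xi$ for which
$$\big|\{x\in W\mid O(\xi,x)\text{ contains a point of norm at most }R\}\big|>|W|/2.$$
Proposition 3.2(b) and Fubini's theorem give $P(\Xi_R)\to1$ as $R\to\infty$.

Fix $R$ and $T$, and let $\Omega_T=\{\varphi^{T+k}\xi\in\Xi_R\}$. Freeze $\eta$ and all innovations except $\varepsilon_T,\dots,\varepsilon_{T+k-1}$. The frozen variables determine $z_T(\cdot)$ and $\varphi^{T+k}\xi$. Suppose $\Omega_T$ occurs.

The graph of $O$ is Borel. The Jankov–von Neumann selection theorem and Lusin's theorem therefore provide a compact $W'\subset W$ with $|W'|\ge|W|/2$, and a continuous $y:W'\to Z$, such that
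$$|y(x)|\le R,\qquad y(x)\in O(\varphi^{T+k}\xi,x).$$
Neither $W'$ nor $y$ depends on the $k$ free innovations. Write $E'$ and $P'$ for integration over those innovations. For $0<r\le1$, with $\mathbb B$ denoting open balls in $Z$, set
$$I_r=\int_{W'}\frac{\mathbf 1\{z_{T+k}(x)\in\mathbb B(y(x),r)\}}{\mu(\mathbb B(y(x),r))}\,dx.$$

Let $\gamma_R>0$ be the minimum of $\gamma$ over $|z|\le R+1$. By (A2), $E'I_r\ge\gamma_R|W|/2$. Applying (A3) to the last step, conditionally on the preceding ones, gives $E'I_r^2\le\iint K$. By the Cauchy–Schwarz inequality,
$$P'(I_r>0)\ge p:=\frac{\gamma_R^2|W|^2}{4\iint K}.$$
The constant $p$ depends neither on $r$ and $T$ nor on the frozen variables.

Hence each event $\{\min_{W'}|z_{T+k}-y|\le r\}$ has $P'$-probability at least $p$. These events decrease as $r\downarrow0$. By continuity and compactness, on their intersection there is an $x\in W'$ with $z_{T+k}(x)=y(x)$. The first $T+k$ costs are finite, so $g^\nu(x)\to\beta(x)$ for this $x$.

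We have shown that $P'(G)\ge p\mathbf 1_{\Omega_T}$. Lemma 4.1, with $\mathcal S_T=\sigma(\eta,\varepsilon_0,\dots,\varepsilon_{T-1})$, yields $P(G)\ge P(\Xi_R)$. Let $R\to\infty$. □

## 5. Products of random matrices

In §§5–6 we assume (B) and fix a compact cube $V\subset\mathbb R^n$. Constants $C,c$ may depend on $V$, $D$, $v_0$ and the density. For matrices, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, and $s_1\ge\dots\ge s_D$ are the singular values. We fix a semialgebraic choice of singular vectors as functions of the matrix. Put $\Pi_L=M_L\cdots M_1$.

Uniformly for $x\in V$, the matrix $M_t(x)$ has a density bounded by $Ce^{-c|M|}$. Its law has full support, so the Lyapunov exponents are distinct (Guivarc'h and Raugi 1985).

**LEMMA 5.1.** *Each $\lambda_j$ is continuous, and for $x\in V$ and $L\ge1$,*
$$E\big(\log s_j(\Pi_L(x))-L\lambda_j(x)\big)^2\le CL.$$

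**PROOF.** Write $\ell(U)=\log\|\wedge^jU\|=\sum_{i\le j}\log s_i(U)$. For fixed invertible $U,U'$, singular value decompositions give
$$\log|\Delta(M)|\le\ell(UMU')-\ell(U)-\ell(U')\le j\log\|M\|,$$
where $\Delta(M)$ is a $j\times j$ minor of $M$ in orthonormal bases determined by $U$ and $U'$. The bound on the density is orthogonally invariant, and $\log^2|\Delta|$ is summable against it. So, for $M=M_t(x)$, the middle expression has second moment at most $C$.

Resampling one factor of $\Pi_L$ therefore changes $\ell(\Pi_L)$ by at most $C$ in mean square. The Efron–Stein inequality gives $\operatorname{Var}\ell(\Pi_L)\le CL$.

The same estimate shows that $a_L=E\ell(\Pi_{L-1})$ satisfies $a_1=0$ and $|a_{L+L'}-a_L-a_{L'}|\le C$. Hence
$$|a_L-L(\lambda_1+\dots+\lambda_j)|\le C\quad\text{on }V.$$
Each $a_L$ is continuous in $x$, by uniform integrability. Both assertions follow on taking differences in $j$. □

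Fix $\tau>0$ smaller than every gap $\lambda_j-\lambda_{j+1}$ on $V$. Let $Q_L(x)$ be the orthogonal projection onto the first $n$ right singular vectors of $\Pi_L(x)$. Let $W_L(x)$ be the orthogonal projection onto the line through $M_1(x)\cdots M_L(x)v_0$, or onto a fixed line if this vector is zero. Note the reversed order in the second product.

**LEMMA 5.2.** *For each $x\in V$, almost surely,*
$$|Q_{L+1}(x)-Q_L(x)|+|W_{L+1}(x)-W_L(x)|=O(e^{-\tau L}),$$
*and every $v$ in the kernel of $\lim_LQ_L(x)$ satisfies $\limsup_LL^{-1}\log|\Pi_L(x)v|\le\lambda_{n+1}(x)$.*

**PROOF.** The assertions about $Q_L$ belong to the multiplicative ergodic theorem as proved in Ruelle (1979, §1). Singular subspaces converge at every exponential rate below the corresponding gap, and their limits give the Oseledets filtration.

The transposed matrices have the same exponents. Applying the theorem to them, the first left singular direction of $M_1\cdots M_L$ converges at rate $O(e^{-\tau L})$. The sine of its angle with $M_1\cdots M_Lv_0$ is at most
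$$\frac{s_2(M_1\cdots M_L)\,|v_0|}{s_1(M_1\cdots M_{L-1})\,|\langle u,M_Lv_0\rangle|},$$
where $u$ is the first right singular vector of $M_1\cdots M_{L-1}$. Since $u$ is independent of $M_L$,
$$P(|\langle u,M_Lv_0\rangle|\le L^{-2})\le CL^{-2}.$$
By the Borel–Cantelli lemma, the quotient is a.s. at most $e^{-(\lambda_1-\lambda_2)L+o(L)}$. □

## 6. Semialgebraic estimates

We show that $n$ parameters cannot satisfy $n+1$ conditions, even approximately, but can satisfy $n$ conditions exactly. The second statement is the critical case, in which the energy $\iint|x-x'|^{-n}$ of §4 diverges.

Say that a set or map has *degree at most $q$* if it is defined by a first-order formula involving real polynomials of degree at most $q$, with the number of variables and polynomials bounded in terms of $D$. By effective quantifier elimination (Basu et al. 2006, Chapter 14), it then has a quantifier-free description by at most $Cq^C$ polynomials of degree at most $Cq^C$. The constants do not depend on the coefficients. Below, $M(x)=B+\sum_ix_iA^i$ denotes one random factor.

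**LEMMA 6.1.** *For $x\in\mathbb R^n$, let $w(x)$ be a unit vector and $\Psi(x)$ an $(n+1)\times D$ matrix with orthonormal rows. Suppose both maps are deterministic and of degree at most $q$. Then, for $0<r\le1$,*
$$P\big(\exists x:\ |\Psi(x)M(x)w(x)|\le r\big)\le Cq^Cr.$$

**PROOF.** Fix $A^1,\dots,A^n$ and let
$$Y=\{B\mid\exists x:\ \Psi(x)M(x)w(x)=0\}.$$
For each $x$, the equation defines an affine space of codimension $n+1$. So $Y$ is semialgebraic of dimension at most $D^2-1$. Having empty interior, it lies in the zero set of the product of the nonzero polynomials in its quantifier-free description. This product has degree at most $Cq^C$.

If $|\Psi Mw|\le r$ at some $x$, then $B-\Psi^\top\Psi Mww^\top$ belongs to $Y$ and lies within $r$ of $B$.

By Wongkew (1993), the $r$-neighborhood of the zero set of a nonzero polynomial of degree $q'$ on $\mathbb R^N$ meets any unit cube in volume at most $C_N(q')^Nr$. Sum over unit cubes, using the exponential bound on the density, and integrate over the $A^i$. □

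**LEMMA 6.2.** *Given $R>0$, there is $\Lambda<\infty$ with the following property. Let $u_L$, $L\ge0$, be maps from $V$ to the $D\times D$ matrices, of degree at most $C(L+1)$, with $u_0$ constant. Suppose that on a measurable set $S\subset V$,*
$$|u_{L+1}-u_L|\le Re^{-\tau L}\quad\text{for all }L.$$
*Then $\lim_Lu_L$ is $\Lambda$-Lipschitz on a compact set $S'\subset S$ with $|S\setminus S'|\le|V|/8$.*

**PROOF.** Consider one matrix entry. Let $\delta_L$ be $u_{L+1}-u_L$ truncated at $\pm Re^{-\tau L}$ and extended by zero outside $V$.

For $s>0$, the sets $\{\delta_L>s\}$ and $\{\delta_L<-s\}$ meet any line in at most $C(L+1)^C$ intervals. By the coarea formula, the variation of $\delta_L$ along that line is at most $C(L+1)^CRe^{-\tau L}$. Integrating over lines parallel to the axes and summing over $L$ shows that $\tilde u=\sum_L\delta_L$ has total variation at most $CR$. On $S$, it agrees with $\lim_Lu_L-u_0$.

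Outside a null set, a function of bounded variation satisfies
$$|\tilde u(x)-\tilde u(x')|\le C|x-x'|\big(\mathcal M(x)+\mathcal M(x')\big),$$
where $\mathcal M$ is the maximal function of its variation measure (Ambrosio et al. 2000, Theorem 5.34). Also $|\{\mathcal M>s\}|\le CR/s$. Remove these sets, for all entries and a large $s$, and pass to a compact subset. □

**LEMMA 6.3.** *Given $\Lambda\ge1$, there is $p>0$ with the following property. Let $S\subset V$ be compact with $|S|\ge|V|/2$. Let $Q(x)$ and $W(x)$ be deterministic orthogonal projections of ranks $n$ and $1$, both $\Lambda$-Lipschitz on $S$. Then*
$$P\big(\exists x\in S:\ Q(x)M(x)W(x)=0\big)\ge p.$$

**PROOF.** Divide $V$ into equal cubes of diameter at most $1/(4\Lambda)$. One of them, $V'$, satisfies $|S\cap V'|\ge|V'|/2$. Pick $\bar x\in S\cap V'$. Let $\bar w$ be a unit vector in the range of $W(\bar x)$, and let the rows of $\bar\Psi$ form an orthonormal basis of the range of $Q(\bar x)$. On $S\cap V'$, put
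$$w(x)=W(x)\bar w,\qquad\Psi(x)=\bar\Psi Q(x),\qquad\Gamma(x)=\langle\bar w,w(x)\rangle\,\Psi(x)\bar\Psi^\top.$$
Then $\|\Gamma-I\|\le1/2$. So $w\neq0$ and $\ker\Psi=\ker Q$, and it suffices to solve $\Psi(x)M(x)w(x)=0$.

For a constant $\kappa$ to be chosen, write
$$M(x)=\bar\Psi^\top\big(\kappa(x-\bar x)-y\big)\bar w^\top+N(x),\qquad N(x)=N_0+\sum_i(x_i-\bar x_i)N_i,$$
where $y\in\mathbb R^n$ and $N_0$ is orthogonal to all matrices of the form $\bar\Psi^\top y'\bar w^\top$. The change of variables from $(B,A^1,\dots,A^n)$ to $(y,N_0,\dots,N_n)$ preserves volume. Restrict attention to $|N_i|\le1$ for $0\le i\le n$. The equation becomes
$$y=Y(x):=\kappa(x-\bar x)+\Gamma(x)^{-1}\Psi(x)N(x)w(x).$$

The last term has supremum norm and Lipschitz constant at most some $C_1=C_1(\Lambda,D)$. Take $\kappa=C_1+1$. Then $|Y(x)-Y(x')|\ge|x-x'|$, and hence $|Y(S\cap V')|\ge|V'|/2$.

So, for each admissible $(N_0,\dots,N_n)$, the equation is solvable for a set of $y$ of measure at least $|V'|/2$. All the corresponding tuples $(B,A^1,\dots,A^n)$ lie in a bounded set determined by $\Lambda$, $V$ and $D$. The density has a positive lower bound on that set, which gives $p$. □

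## 7. Ergodic theorems

Call $x\in X$ *regular* if $|V\cap\{\beta<\alpha\}|>0$ for every neighborhood $V$ of $x$ and every real $\alpha>\beta(x)$. Continuity points of $\beta$ are regular. Every other point that fails to be regular lies in a null set $V\cap\{\beta<\alpha\}$, with $V$ a rational ball and $\alpha$ rational. So almost every point is regular, and the next result contains Theorem 1.1.

**THEOREM 7.1.** *Under (A1)–(A3), almost surely, the lower epi-limit of $g^\nu$ is at least $\beta$ on $X$, and $g^\nu$ epi-converges to $\beta$ at every regular point. If all points are regular, then almost surely $\min g^\nu\to\min\beta$ and every cluster point of minimizers of the $g^\nu$ minimizes $\beta$.*

**PROOF.** The lower bound is Proposition 3.2(a).

Apply Theorem 4.2 to each set $V\cap\{\beta<\alpha\}$ of positive measure, with $V$ a rational ball and $\alpha$ rational. There are countably many such pairs. Almost surely, $\limsup_\nu\inf_{V\cap X}g^\nu<\alpha$ for all of them. At regular points this gives the upper bound.

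The last assertion is the usual consequence of epi-convergence on a compact set (Rockafellar and Wets 1998, Chapter 7). □

**COROLLARY 7.2: CONSISTENCY.** *Assume (A1)–(A3), with no environment.*

(a) *At a regular point $x$, $g^\nu$ epi-converges a.s. to $J$ if and only if $\beta(x)=J(x)$. If $\beta=J$ on $X$, then $g^\nu\xrightarrow{e}J$ on all of $X$ a.s.*

(b) *Suppose $Z$ is compact and the maps $F(\varepsilon,x,\cdot)$ are homeomorphisms. Suppose that, for every $x$ in a set of positive measure, no probability on $Z$ is preserved by almost all of these maps. Then there is a bounded cost $f(\varepsilon,z)$, continuous in $z$, for which the epi-limit is a.s. strictly below $J$ on a set of positive measure.*

**PROOF.** The first assertion in (a) follows from Theorem 7.1. For the second, project a countable dense subset of $\operatorname{epi}J$ onto $X$. Almost surely $g^\nu\to J$ on this countable set. The upper epi-limit is lsc and is at most $J$ on that set, hence at most $J$ everywhere. The lower bound is again Theorem 7.1.

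For (b), fix $x$ in the given set. By compactness, the Markov chain generated by the inverse maps has a stationary law $\pi^-$. Running it backwards in time gives a stationary process $(\varepsilon_t,z_t)$ in which the $\varepsilon_t$ are iid, $z_{t+1}=F(\varepsilon_t,x,z_t)$, and $z_1$ has law $\pi^-$ and is independent of $\varepsilon_0$. This process defines a regime.

Suppose $(\varepsilon_0,z_0)$ had the same law in this regime as under $P\otimes\pi_x$. Conditioning on $\varepsilon_0$ would show that almost every map carries $\pi_x$ to $\pi^-$. Averaging would then give $\pi^-=\pi_x$, contrary to the hypothesis.

The two laws therefore differ. So $\beta(x)<J(x)$ for one of the costs $\pm\mathbf 1_A(\varepsilon)u(z)$, where $A$ ranges over a countable generating algebra and $u$ over a countable dense subset of $C(Z)$. One of these costs works on a set of positive measure, and almost all points of that set are regular for it. □

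Independent replications do not necessarily remove the bias. With no environment, $m$ runs form a system on $Z^m$ whose cost is the average of the $m$ costs. Its anticipative cost is still $\beta$, because marginals and products of regimes are regimes. Its excitation kernel is $K^m$. In the torus model of §1, the limit is thus unchanged as long as $n>md$. A standard covering argument shows that a growing number of runs does suffice for Lipschitz models.

**PROPOSITION 7.3.** *Assume (A1) and (A2), with no environment. Suppose $f$ is bounded, and $F$ and $f$ are Lipschitz in $(x,z)$ uniformly in $\varepsilon$. Let $\bar g^\nu$ be the mean of $m_\nu$ independent copies of $g^\nu$. If $m_\nu\to\infty$, however slowly, then $\bar g^\nu\to J$ uniformly on $X$ a.s.*

**PROOF.** By (A2), Poisson's equation for the state chain has solutions bounded uniformly in $x$. So $S_\nu-\nu J$ is a martingale with bounded increments plus a bounded term. Hence $|Eg^\nu-J|\le C/\nu$. For $\delta>0$ and large $\nu$, Azuma's inequality gives
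$$P\big(|\bar g^\nu(x)-Eg^\nu(x)|>\delta\big)\le2e^{-c\delta^2\nu m_\nu}.$$
Both $\bar g^\nu$ and $Eg^\nu$ are $e^{C\nu}$-Lipschitz. A net of mesh $\delta e^{-C\nu}$ has $e^{O(\nu)}$ points, so the union bound over the net is summable in $\nu$. Apply the Borel–Cantelli lemma. □

The last theorem contains Theorem 1.3.

**THEOREM 7.4.** *Assume (B), with $1\le n<D$, and let $g^\nu=\nu^{-1}\log|v_\nu|$. Almost surely:*

(a) *for every compact cube $V$, $\ \liminf_\nu\inf_V(g^\nu-\lambda_{n+1})\ge0$;*

(b) *the set of $x$ with $g^\nu(x)\to\lambda_{n+1}(x)$ is dense in $\mathbb R^n$.*

*Consequently, $g^\nu\xrightarrow{e}\lambda_{n+1}$ a.s.*

**PROOF.** (a) Fix $V$ and $\delta>0$, and let $L=\lfloor\nu^{1/4}\rfloor$. For $t\le\nu$, condition on all innovations except $\varepsilon_t$. Let $w(x)$ be the direction of $v_{t-1}(x)$, or a fixed unit vector if it vanishes. Let the rows of $\Psi(x)$ be the first $n+1$ right singular vectors of $M_{t+L}(x)\cdots M_{t+1}(x)$. These maps have degree at most $C\nu$.

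Apply Lemma 6.1 with $r=\nu^{-a}$ and $a$ a large constant. By the Borel–Cantelli lemma, a.s. for all large $\nu$, all $t\le\nu$ and all $x$,
$$|v_t(x)|\ge\nu^{-a}|v_{t-1}(x)|,\tag{7.1}$$
$$|v_{t+L}(x)|\ge\nu^{-a}\,s_{n+1}\big(M_{t+L}(x)\cdots M_{t+1}(x)\big)\,|v_{t-1}(x)|.\tag{7.2}$$

Divide $\{1,\dots,\nu\}$ into $N=\lfloor\nu/(L+1)\rfloor$ blocks of length $L+1$ and a remainder. Call a block *bad at $x$* if the product of its last $L$ matrices has
$$s_{n+1}<e^{L(\lambda_{n+1}(x)-\delta)}.$$
For fixed $x\in V$, these events are independent. By Lemma 5.1, each has probability at most $C/(\delta^2L)$. The probability of at least $N/\sqrt L$ bad blocks is therefore at most
$$\Big(\frac{eC}{\delta^2\sqrt L}\Big)^{N/\sqrt L}\le e^{-\nu^{5/8}}$$
for large $\nu$. A net of mesh $\nu^{-3L}$ in $V$ has $\exp O(\nu^{1/4}\log\nu)$ points. So, a.s. for large $\nu$, fewer than $N/\sqrt L$ blocks are bad at each point of the net.

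Also, a.s. for large $\nu$, one has $|\varepsilon_t|\le\nu$ for all $t\le\nu$. The block products are then $\nu^{2L}$-Lipschitz on $V$. Given $x\in V$, let $x'$ be a nearest net point. A block that is not bad at $x'$ satisfies, at $x$,
$$s_{n+1}\ge e^{L(\lambda_{n+1}(x')-\delta)}-\nu^{-L}\ge\tfrac12e^{L(\lambda_{n+1}(x')-\delta)}.$$

Use (7.2) on these blocks and (7.1) at the remaining $O(\nu/\sqrt L)$ times. This gives
$$g^\nu(x)\ge\lambda_{n+1}(x')-\delta-O(L^{-1/2}\log\nu),$$
uniformly on $V$. Since $\lambda_{n+1}$ is uniformly continuous on $V$, (a) follows by using countably many $\delta$ and $V$.

(b) Fix a cube $V$, and let $G$ be the event that $\limsup_\nu g^\nu(x)\le\lambda_{n+1}(x)$ for some $x\in V$. For $T\ge1$, define two sequences of orthogonal projections:

- $Q^T_L(x)$ projects onto the first $n$ right singular vectors of $M_{T+L}(x)\cdots M_{T+1}(x)$.
- $W^T_L(x)$ projects onto the line through $M_{T-1}(x)\cdots M_{T-L}(x)v_0$ for $L\le T-1$, and equals $W^T_{T-1}(x)$ for larger $L$. A fixed line is used if the vector is zero.

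Both have degree at most $C(L+1)$, and neither involves $\varepsilon_T$. The first sequence has the law of $(Q_L)$. The second has the law of $(W_L)$ stopped at $T-1$. The range of its limit $W^T(x)$ contains $v_{T-1}(x)$.

Let $S_T$ be the set of $x\in V$ at which both sequences have increments at most $Re^{-\tau L}$ for all $L$, and at which every vector in the kernel of $Q^T(x)=\lim_LQ_L^T(x)$ has upper growth rate at most $\lambda_{n+1}(x)$ under the matrices after time $T$.

By Lemma 5.2, $\sup_TP(x\notin S_T)\to0$ as $R\to\infty$, for each $x$. Given $\delta>0$, dominated convergence and Markov's inequality provide an $R$ such that
$$\Omega_T=\{|S_T|\ge\tfrac34|V|\}$$
has probability at least $1-\delta$ for every $T$.

Freeze all innovations except $\varepsilon_T$, and suppose $\Omega_T$ occurs. By Lemma 6.2, applied twice, $Q^T$ and $W^T$ are $\Lambda$-Lipschitz on a compact subset of $S_T$ of measure at least $|V|/2$. The constant $\Lambda$ depends neither on $T$ nor on the frozen variables.

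By Lemma 6.3, with conditional probability at least $p>0$, some $x\in S_T$ satisfies $Q^T(x)M_T(x)W^T(x)=0$. Then $v_T(x)\in\ker Q^T(x)$, and $G$ occurs. Lemma 4.1, with $\mathcal S_T=\sigma(\varepsilon_1,\dots,\varepsilon_{T-1})$, gives $P(G)\ge1-\delta$. Hence $P(G)=1$. Taking all rational cubes and using (a) proves (b).

Finally, $\lambda_{n+1}$ is continuous. So (a) bounds the lower epi-limit from below by $\lambda_{n+1}$, and (b) bounds the upper epi-limit from above by the same function. □

Two cases are not settled here. For nonlinear systems without (A3), and at nonregular points in Theorem 7.1, we have the lower bound $\beta$ but no general formula for the epi-limit.
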